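# When Does Outcome Weighted Learning Need a Nonconvex Loss? Exact Regret Under Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individualized treatment rules are learned from trial records, some of which may be wrong. In outcome weighted learning (OWL), the usual protection is to replace a convex surrogate loss by a bounded nonconvex one. We determine what this gains for Matérn kernels of integer Sobolev order on smooth domains. Suppose a fraction $\varepsilon$ of the records is corrupted. If their covariates remain in the population's support, the fit under a smooth, strictly convex loss moves by only $O(\varepsilon)$ in $L^1$, uniformly as the regularization vanishes. Its regret is minimax optimal, so no robust loss can improve the rate. If corrupted covariates may leave the support, we find the exact order of the worst-case regret as a function of the sample size, the regularization and $\varepsilon$. It contains a new boundary term, which makes optimally tuned convex OWL polynomially suboptimal exactly when the target smoothness exceeds one. The sigmoid and smoothed ramp losses remain optimal in that setting. Finally, screening the covariates restores optimality to the convex method without knowledge of the support or of $\varepsilon$.

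## 1 Introduction

Personalized medicine seeks rules that give each patient the treatment from which that patient will benefit most. In a two-arm trial, a record consists of covariates $X\in\mathbb R^m$, a treatment $A\in\{-1,1\}$ assigned with known probability $\pi(A,X)$, and a reward $R$. Outcome weighted learning (Zhao et al., 2012) and residual weighted learning (Zhou et al., 2017) estimate a rule $\operatorname{sign}f(X)$ by penalized weighted classification.

Wang (2026) developed a theory of OWL for general losses and Matérn kernels, and proposed bounded nonconvex losses to resist outliers. That theory concerns clean samples; robustness is examined numerically, by corrupting rewards or flipping treatments. Its $\Psi$-transform suggests a large benefit from nonconvexity. An excess surrogate risk of order $\varepsilon$ yields a regret bound of order $\varepsilon$ for the bounded losses, but only $\sqrt\varepsilon$ for the binomial loss. Yet the two kinds of loss often perform almost identically in the reported experiments.

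Existing robustness theory does not settle the comparison. Convex losses can fail under label noise in linear models (Long and Servedio, 2010), and truncation is a standard remedy for outliers (Wu and Liu, 2007). For kernel methods with penalty parameter $\lambda$, the classical bound on the effect of contamination is $O(\varepsilon/\lambda)$ (Christmann and Steinwart, 2004). Qualitative robustness in the kernel norm fails when $\lambda\to0$ (Hable and Christmann, 2011). The rates of Lai et al. (2024), Hou and Li (2026) and Kalogridis (2026) concern uncontaminated sampling.

Closer to our question, Cannings et al. (2020) study nonparametric classifiers under random label noise. Zhao and Wan (2024) study a local Huber estimator under poisoning, and Moradi et al. (2025) bound the squared error of a univariate smoothing spline under corrupted responses. These results do not give the regret of a multivariate kernel classifier under contamination.

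This article makes four contributions. First, for outliers inside the support, we replace the sensitivity bound $\varepsilon/\lambda$ by an $L^1$ bound of order $\varepsilon$, and deduce minimax regret. Second, for arbitrary outliers, we prove matching upper and lower bounds for convex OWL. Third, we show that bounded symmetric losses can then be polynomially better. Fourth, we give a convex procedure that is optimal under both kinds of contamination.

The main tool is a bound on the equivalent kernel of the Matérn fit that holds up to and beyond the boundary of the support. Equivalent kernels go back to Silverman (1984). Hangelbroek et al. (2010) proved related bounds for interpolation on manifolds without boundary.

Section 2 gives the model and the stability theorem. Section 3 presents the learning rates, Section 4 the screening procedure, and Section 5 the conclusions. The proofs are in the supplementary material.

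## 2 Relating Contamination to the Fitted Rule

### 2.1 Assumptions

For a fixed baseline function $r_0$, put
$$W=\frac{|R-r_0(X)|}{\pi(A,X)},\qquad Y=A\operatorname{sign}\{R-r_0(X)\}.$$
OWL is the case $r_0=0$ and $R\ge0$. The treatment contrast is $\Delta(x)=\mathbb E[WY\mid X=x]$. The regret, or excess 0–1 risk, is
$$\mathcal R(f)-\mathcal R^*=\mathbb E\big[|\Delta(X)|\,\mathbb I\{\operatorname{sign}f(X)\ne\operatorname{sign}\Delta(X)\}\big].$$

The convex loss $T\ge0$ is Lipschitz and three times continuously differentiable, with $T'<0<T''$. The binomial loss $\log(1+e^{-p})$ is an example. The target $f^*(x)$ minimizes $p\mapsto\mathbb E[WT(Yp)\mid X=x]$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of a Matérn kernel on $\mathbb R^m$ with fixed bandwidth and smoothness $\alpha>0$. We assume that $s=\alpha+m/2$ is an integer. In odd dimensions this includes the exponential and Matérn 3/2 kernels. After rescaling,
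$$\langle f,g\rangle=\sum_{j=0}^s\binom sj\int_{\mathbb R^m}\nabla^jf\cdot\nabla^jg .$$

Let $\mathcal X$ be the closure of a bounded domain with $C^\infty$ boundary. Fix $0<\beta<s$, $\gamma\ge0$ and a sufficiently large constant $L$. The class $\mathcal P_{\beta,\gamma}$ consists of the distributions that satisfy:

- **A1:** $X$ is supported on $\mathcal X$, with density between $1/L$ and $L$.
- **A2:** $W\le L$ and $\mathbb E[W\mid X]\ge1/L$.
- **A3:** $f^*$ extends to $\mathbb R^m$ with $\beta$-Hölder norm at most $L$. This norm includes the supremum norm.
- **A4:** $P(0<|\Delta(X)|\le t)\le Lt^\gamma$ for all $t>0$.

The margin condition A4 is void when $\gamma=0$.

**Definition 2.1 (Contamination).** Let $0\le\varepsilon\le1/2$. Draw $n$ independent records and, independently of them, an index set $O$ with $|O|\le\varepsilon n$. The records in $O$ are replaced by arbitrary triples $(x,w,y)\in\mathbb R^m\times[0,L]\times\{-1,1\}$, which may depend on the entire sample. The contamination is *internal* if every replacement has $x\in\mathcal X$.

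Corrupting the treatments or rewards of randomly selected patients, with bounded weights, is internal contamination. For an estimator $f$, let $\mathfrak R_{\rm in}(f)$ and $\mathfrak R_{\rm all}(f)$ be its largest expected regrets over $\mathcal P_{\beta,\gamma}$ under internal and arbitrary contamination, respectively.

From the contaminated records we compute
$$\tilde f_\lambda=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^nw_iT(y_if(x_i))+\frac\lambda2\|f\|^2. \tag{1}$$
Let $\hat f_\lambda$ be the oracle fit that omits the terms in $O$. Write
$$\lambda=h^{2s},\qquad \tau=(nh^m)^{-1/2},\qquad h_*=n^{-1/(2\beta+m)}.$$
We call $\lambda$ *admissible* if $(\log^3n/n)^{1/m}\le h\le h_1$, where $h_1$ is a small constant. The resolution $h$ thus ranges from nearly the spacing of the data up to a constant.

Throughout, $n$ is sufficiently large. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $\mathcal X,s,\beta,\gamma,L$ and the losses. They do not depend on $n$, $\lambda$ or $\varepsilon$.

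### 2.2 Stability as the Penalty Vanishes

**Theorem 2.1.** *Assume A1–A3 and let $\lambda$ be admissible. With probability at least $1-C/n$, simultaneously for all internal replacements,*
$$\int_{\mathcal X}|\tilde f_\lambda-\hat f_\lambda|\le C\varepsilon .$$

The $L^1$ distance is what matters for treatment decisions. A change in $f$ can alter the decision at a well-estimated point only if the change is at least comparable to the contrast there.

## 3 Learning Rates

### 3.1 The Minimax Benchmark

The following bound combines the standard constructions of Audibert and Tsybakov (2007) and Chen et al. (2018).

**Theorem 3.1.** *If $\beta\gamma\le1$, every estimator $f$ satisfies*
$$\mathfrak R_{\rm all}(f)\ge\mathfrak R_{\rm in}(f)\gtrsim n^{-\beta(1+\gamma)/(2\beta+m)}+\varepsilon .$$

### 3.2 Learning Rates for Convex Loss Functions

**Theorem 3.2.** *For every $\gamma\ge0$ and every admissible $\lambda$,*
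$$\mathfrak R_{\rm in}(\tilde f_\lambda)\lesssim(h^\beta+\tau)^{1+\gamma}+\varepsilon .$$
*In particular, $h=h_*$ attains the bound of Theorem 3.1 without knowledge of $\gamma$ or $\varepsilon$.*

The tuning that is optimal for clean data is therefore already optimal under internal contamination. Outliers beyond the support have a different effect.

**Theorem 3.3.** *Let $\gamma=0$ and $\theta=(s-1)/(2s-1)$. Uniformly over admissible $\lambda$ and $0\le\varepsilon\le1/2$,*
$$\mathfrak R_{\rm all}(\tilde f_\lambda)\asymp h^\beta+(nh^m)^{-1/2}+\varepsilon+h^\theta\varepsilon^{1-\theta}.$$

The last term is a leverage effect. The worst outliers lie at distance $D=(\lambda/\varepsilon)^{1/(2s-1)}$ from $\mathcal X$. Extrapolation across this gap multiplies their influence by $(D/h)^{s-1}$, and the resulting errors fall in a boundary layer of width about $h$.

**Corollary 3.4.** *For $\gamma=0$,*
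$$\inf_{\lambda\ \rm admissible}\mathfrak R_{\rm all}(\tilde f_\lambda)\asymp n^{-\frac{\beta}{2\beta+m}}+\varepsilon+\left(\frac{\varepsilon^{ms}}{n^{s-1}}\right)^{\frac1{(2s-1)m+2s-2}}.$$
*This has the order of the bound in Theorem 3.1 for all $\varepsilon$ if and only if $\beta\le1$. If $\beta>1$, it is polynomially larger at $\varepsilon=n^{-\beta/(2\beta+m)}$.*

For example, take five covariates, the Matérn 3/2 kernel, $\beta=3$ and $\varepsilon=n^{-3/11}$. The best convex regret has order $n^{-93/451}\approx n^{-0.206}$, whereas the minimax regret has order $n^{-3/11}\approx n^{-0.273}$.

### 3.3 Learning Rates for Nonconvex Loss Functions

Let $T_{\rm b}:\mathbb R\to[0,1]$ be nonincreasing and Lipschitz, with $T_{\rm b}(p)+T_{\rm b}(-p)=1$ and $\sup_{p>0}pT_{\rm b}(p)<\infty$. Up to a factor of two, the sigmoid and smoothed ramp losses qualify. The distribution class is unchanged.

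**Theorem 3.5.** *Let $\gamma=0$. Let $\tilde f_{\rm b}$ be a global minimizer of (1) with loss $T_{\rm b}$ and $\lambda=h_*^{2s+\beta}$. Then*
$$\mathfrak R_{\rm all}(\tilde f_{\rm b})\lesssim n^{-\beta/(2\beta+m)}+\varepsilon .$$

The proof is a standard entropy argument. Together with the preceding results, it answers the question in the title for $\gamma=0$. Changing to a bounded loss can improve the worst-case rate exactly when outliers may leave the support and $\beta>1$.

## 4 Computational Implementation

Theorem 3.5 requires the global solution of a nonconvex problem. The following alternative is a multiscale version of the classical practice of downweighting leverage points (Hampel et al., 1986).

**Algorithm 1 (Screened OWL).**

1. Keep record $j$ if $\#\{i:|x_i-x_j|\le r\}\ge c_0nr^m$ for every $r\in[h,1]$.
2. Solve (1) with the other terms omitted, and call the solution $\tilde f^{\rm scr}_\lambda$.

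Here $c_0>0$ is any sufficiently small constant, and the bounds below depend on it. Step 1 requires only sorting pairwise distances. Step 2 is a convex program.

**Theorem 4.1.** *For every $\gamma\ge0$ and every admissible $\lambda$,*
$$\mathfrak R_{\rm all}(\tilde f^{\rm scr}_\lambda)\lesssim(h^\beta+\tau)^{1+\gamma}+\varepsilon .$$
*With $h=h_*$, screened OWL is minimax optimal under arbitrary contamination whenever $\beta\gamma\le1$.*

## 5 Conclusions

In terms of rates, convex Matérn OWL needs no protection against corrupted treatments or bounded rewards. Its vulnerability comes from extrapolation to corrupted covariates outside the support. A bounded symmetric loss removes that vulnerability, and so does screening.

Our proofs use an integer Sobolev order, a smooth boundary, bounded weights and a strictly convex loss, which excludes the hinge loss. The lower bound for convex OWL concerns a fixed bandwidth and deterministic admissible $\lambda$. We do not treat an adversary who chooses which clean records to delete after seeing them.

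## Supplementary Material

### S1 The Equivalent Kernel

Put $d(x)=\operatorname{dist}(x,\mathcal X)$, $\mathcal X_t=\{d\le t\}$, $\mathcal L=(1-\sum_k\partial_k^2)^s$ and $\mathcal H_0=\{w\in\mathcal H:w=0\text{ on }\mathcal X\}$. A *cutoff at scale $t$* is a smooth $[0,1]$-valued function whose $k$th derivatives are $O(t^{-k})$.

Smoothness of the boundary has two consequences. For $z\in\mathcal X$ and $r\lesssim1$, the set $\mathcal X\cap B(z,r)$ contains a ball of radius $cr$. Also, for $t\lesssim1$, the points of a ball of radius $r\ge t$ that lie within $O(t)$ of $\partial\mathcal X$ can be covered by $O((r/t)^{m-1})$ balls of radius $t$.

We use three classical estimates for $r\lesssim1$. The first two are rescaled interior and Dirichlet boundary regularity (Agmon et al., 1959). The third is the Bramble–Hilbert lemma.

- **E1:** If $\mathcal Lv=0$ in $B(x,r)$, then $|\nabla^kv(x)|\lesssim r^{-k-m}\int_{B(x,r)}|v|$.
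- **E2:** If $w\in\mathcal H_0$, $\mathcal Lw=0$ in $B(x,r)\setminus\mathcal X$, and $d(x)\lesssim r$, then $|w(x)|\lesssim(d(x)/r)^sr^{-m/2}\|w\|_{L^2(B(x,r))}$.
- **E3:** On a ball $B$ of radius $r$, each $v\in\mathcal H$ admits a polynomial $p$ of degree below $s$ with $\sup_B|v-p|^2\lesssim r^{2s-m}\int_B|\nabla^sv|^2$.

The supremum of such a polynomial on $B$ is controlled by its supremum on any sub-ball of comparable radius. Hence E3 gives
$$\sup_{B(z,r)}w^2\lesssim r^{2s-m}\int_{B(z,r)}|\nabla^sw|^2\qquad(w\in\mathcal H_0,\ z\in\mathcal X). \tag{2}$$

**Lemma S1.** *Suppose $v\in\mathcal H$ and $\mathcal Lv=0$ on $\{d>t\}$. For $4t\le d(x)\le1$,*
$$|v(x)|\lesssim\Big(\frac{d(x)}t\Big)^s\int_{t<d(y)<4t}\frac{|v(y)|}{(|x-y|+d(x))^m}\,dy .$$

*Proof.* Let $\Gamma$ be the reproducing kernel of $\mathcal H_0$. We first derive a Green function bound of a familiar form (compare Dall'Acqua and Sweers, 2004).

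Let $d(y)\le3d(x)/4$ and $r=|x-y|/2$, so that $d(x)\lesssim r\lesssim1$. For $\psi\in L^2(B(y,r))$, let $w\in\mathcal H_0$ represent integration against $\psi$. By (2), $\|w\|\lesssim r^s\|\psi\|_2$. Then E2 and (2) give $|w(x)|\lesssim d(x)^sr^{s-m/2}\|\psi\|_2$. Since $w(x)=\int\Gamma(x,\cdot)\psi$, this bounds the $L^2(B(y,r))$ norm of $\Gamma(x,\cdot)$. Applying E2 at $y$ yields
$$|\Gamma(x,y)|\lesssim d(x)^sd(y)^s|x-y|^{-m}.$$

Take a cutoff $\zeta$ at scale $t$, equal to zero on $\mathcal X_{2t}$ and one outside $\mathcal X_{3t}$. Then $v(x)=\int\Gamma(x,y)\mathcal L(\zeta v)(y)\,dy$. The integrand is supported on $\{2t\le d\le3t\}$, where E1 gives $|\mathcal L(\zeta v)(y)|\lesssim t^{-2s-m}\int_{B(y,t/2)}|v|$. Substitute both bounds and exchange the integrals. ∎

Call a measure $\nu$ on $\mathcal X$ *regular* if $\nu(B(z,r))\asymp r^m$ for all $z\in\mathcal X$ and $h(\log n)^{-1/m}\le r\le1$. Define
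$$Q_\nu(v,w)=\lambda\langle v,w\rangle+\int vw\,d\nu .$$
For a finite signed measure $\sigma$, let $G_\nu\sigma\in\mathcal H$ solve $Q_\nu(G_\nu\sigma,w)=\int w\,d\sigma$ for all $w\in\mathcal H$. The equivalent kernel $G_\nu(x,y)=(G_\nu\delta_y)(x)$ is symmetric. Write $[\sigma]_t=\sup_xt^{-m}|\sigma|(B(x,t))$.

**Lemma S2.** *Let $\nu$ be regular.*

*(a) If $\sigma$ is supported on $\mathcal X_h$, then $|G_\nu\sigma|\lesssim[\sigma]_h(1+d/h)^{s-1}$ on $\mathcal X_1$.*

*(b) If $\sigma$ is supported on $\{t\le d\le2t\}$, with $h\le t\le1/2$, then $|G_\nu\sigma|\lesssim(t/h)^s[\sigma]_t$ on $\mathcal X$.*

*Proof.* We pass from energy bounds to uniform bounds by localizing at a large multiple of $h$, a device used by Sjöstrand (1995). Write $e(v;B)=\lambda\int_B|\nabla^sv|^2+\int_Bv^2d\nu$.

*Step 1: a sampling inequality.* Let $z\in\mathcal X$. For a polynomial $p$ of degree below $s$, there is a ball of radius $c'h$ in $\mathcal X\cap B(z,5h)$ on which $|p|\ge c\sup_{B(z,5h)}|p|$. That ball has $\nu$-mass of order $h^m$. With E3, this gives
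$$h^m\sup_{B(z,5h)}v^2\lesssim e(v;B(z,5h))\qquad(v\in\mathcal H). \tag{3}$$
In particular, the forms $Q_\nu$ of different regular measures are equivalent.

*Step 2: a local energy inequality.* Let $v=G_\nu\sigma$ and $r\le1$. Take a cutoff $\chi$ at scale $r$, equal to one on $B(z,2r)$ and supported in $B(z,3r)$. Put $I_j=r^{2j-2s}\int\chi^{2j}|\nabla^jv|^2$ for $j\ge1$, and $I_0=r^{-2s}\int_{B(z,3r)}v^2$.

Integration by parts gives $I_j\lesssim(I_{j-1}I_{j+1})^{1/2}+I_{j-1}$ for $0<j<s$. By induction, $I_j\le\kappa I_s+C_\kappa I_0$ for these $j$ and every $\kappa>0$. The Leibniz rule therefore gives $\langle v,\chi^{2s}v\rangle\ge I_s/2-CI_0$. Testing the equation for $v$ with $\chi^{2s}v$, we obtain
$$e(v;B(z,2r))\lesssim(h/r)^{2s}\int_{B(z,3r)}v^2+\int_{B(z,3r)}|v|\,d|\sigma|. \tag{4}$$

*Step 3: proof of (a).* Let $r=Kh\le1/5$ with $K\ge10$. Until $K$ is chosen, constants do not depend on it. Define the finite quantities
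$$U^2=\sup_zr^{-m}\int_{\mathcal X_{4h}\cap B(z,r)}v^2,\qquad V=\sup_{\mathcal X_{4h}}|v| .$$
For $4h\le d(x)\le5r$, apply Lemma S1 with $t=h$. By Cauchy–Schwarz, the region $|x-y|\le r$ contributes at most
$$C(d(x)/h)^s\,Ur^{m/2}\{h\,d(x)^{-m-1}\}^{1/2}\lesssim K^{s-1/2}U,$$
because $2s\ge m+1$. The part of the layer with $|x-y|\asymp2^jr$ is covered by $O(2^{j(m-1)})$ balls of radius $r$. On each, the integral of $|v|$ over the layer is $O(Ur^{m/2}(hr^{m-1})^{1/2})$. That part therefore contributes $O(2^{-j}K^{s-1/2}U)$. Summing gives $|v(x)|\lesssim K^{s-1/2}U$.

For $d(z)\le2r$, inequality (4) now gives
$$e(v;B(z,2r))\lesssim r^m(U^2/K+V[\sigma]_h).$$
Cover $\mathcal X_{4h}$ by the balls in (3), centered on a maximal $h$-separated subset of $\mathcal X$. They have bounded overlap, so
$$U^2\lesssim U^2/K+V[\sigma]_h,\qquad V^2\lesssim K^m(U^2/K+V[\sigma]_h).$$
Fix $K$ large enough to absorb $U^2/K$ in the first inequality. It follows that $V\lesssim[\sigma]_h$. Lemma S1 extends this to (a), since $\int_{h<d(y)<4h}(|x-y|+d(x))^{-m}dy\lesssim h/d(x)$.

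*Step 4: proof of (b).* Fix $x\in\mathcal X$. Apply (a) to a point mass, and to measures with density $\operatorname{sign}G_\nu(x,\cdot)$. For every regular $\nu'$, this gives
$$\sup_{\mathcal X}|G_\nu(x,\cdot)|\lesssim h^{-m},\qquad\int_{\mathcal X_h}|G_\nu(x,y)|\,dy+\int|G_\nu(x,\cdot)|\,d\nu'\lesssim1. \tag{5}$$
Apply Lemma S1 to $G_\nu(x,\cdot)$ with parameter $h/4$, and integrate against $|\sigma|$. The covering property gives $\int(|y-z|+t)^{-m}d|\sigma|(y)\lesssim[\sigma]_t$ for every $z$. Together with (5), this proves (b). ∎

**Lemma S3.** *If $f$ has $\beta$-Hölder norm at most $L$, there is $g\in\mathcal H$ with $\|g\|_\infty\lesssim1$, $\sup_{\mathcal X}|g-f|\lesssim h^\beta$ and $\|g\|\lesssim h^{\beta-s}$. Moreover, $\sup_{\mathcal X}|G_\nu(f\nu)-f|\lesssim h^\beta$ for every regular $\nu$.*

*Proof.* Let $\phi_t$ be a smooth compactly supported mollifier at scale $t$ that reproduces polynomials of degree $s$. Put $t_j=2^jh$, and choose $J$ with $1/4<t_J\le1/2$. Let $\chi_j$ be a cutoff at scale $t_j$, equal to one on $\mathcal X$ and supported in $\mathcal X_{t_j}$. Set
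$$g_j=\chi_j\cdot\{(\phi_{t_j}-\phi_{t_{j+1}})*f\}\quad(j<J),\qquad g_J=\chi_J\cdot(\phi_{t_J}*f),\qquad g=\sum_{j=0}^Jg_j .$$
Then $|\nabla^kg_j|\lesssim t_j^{\beta-k}$, and $g=\phi_h*f$ on $\mathcal X$. This proves the first three claims.

Next, $g=G_\nu(g\nu)+G_\nu(\lambda\mathcal Lg\,dx)$. Splitting $\mathcal X_{t_j}$ into $\mathcal X_h$ and dyadic shells, Lemma S2 bounds the last term on $\mathcal X$ by
$$C\sum_j\lambda t_j^{\beta-2s}(t_j/h)^s\lesssim h^\beta .$$
Lemma S2(a) also gives $|G_\nu((g-f)\nu)|\lesssim h^\beta$ on $\mathcal X$. ∎

### S2 The Fit to the Clean Records

Condition on $O$. Sums over $i$ now run over the clean records, of which there are at least $n/2$. Write
$$\ell_i(p)=W_iT(Y_ip),\qquad F(f)=\frac1n\sum_i\ell_i(f(X_i))+\frac\lambda2\|f\|^2 .$$
We drop the subscript $\lambda$ from the fits. "With high probability" means outside an event of probability $O(n^{-\gamma-4})$.

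Bernstein's inequality, with a union bound over dyadic radii and nets of centers, shows that $n^{-1}\sum\delta_{X_i}$ and $n^{-1}\sum W_i\delta_{X_i}$ are regular with high probability. Every measure $n^{-1}\sum c_i\delta_{X_i}$ with $W_i\lesssim c_i\lesssim1$ is then regular. Since regret is bounded, exceptional events are negligible in all our bounds.

Let $b_i=\ell_i''(f^*(X_i))$, $\bar b_i=\mathbb E[b_i\mid X_i]\asymp1$ and $\xi_i=-\ell_i'(f^*(X_i))$. The $\xi_i$ are bounded and conditionally centered. Let $\nu_*$, $\bar\nu$ and $\xi$ put masses $b_i/n$, $\bar b_i/n$ and $\xi_i/n$ at $X_i$. Write $G_*,Q_*$ and $\bar G,\bar Q$ for the objects associated with $\nu_*$ and $\bar\nu$. Put
$$Z=\bar G\xi,\qquad\eta=h^\beta+\tau\sqrt{\log n},\qquad\Xi=h^{2\beta}+\bar Q(Z,Z).$$
Admissibility makes $\eta^2/(h^\beta+\tau)$ as small as we wish, by taking $h_1$ small and $n$ large.

Condition on covariates for which $\bar\nu$ is regular. By (5), $n^{-2}\sum_i\bar G(x,X_i)^2\lesssim\tau^2$ for $x\in\mathcal X$. Hoeffding's inequality and the identity $\bar Q(Z,Z)=\int Z\,d\xi$ give
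$$P(|Z(x)|>t\tau)\le2e^{-ct^2},\qquad\mathbb E\,\Xi\lesssim h^{2\beta}+\tau^2. \tag{6}$$

Call $v\in\mathcal H$ *tame* if $\mathcal Lv=0$ outside $\mathcal X$ and $|v|\lesssim(1+d/h)^{s-1}$ on $\mathcal X_1$. Let $g$ be the approximation to $f^*$ from Lemma S3.

**Lemma S4.** *For each fixed $x\in\mathcal X$, the following hold with high probability.*

*(a) $\hat f(x)=G_*(f^*\nu_*)(x)+Z(x)+O(\eta^2)$. Also, $|\hat f-f^*|\lesssim\eta$ at $x$ and at every $X_i$, and $\hat f$ is tame.*

*(b) For every finite signed measure $\sigma$ with $\sup_{\mathcal X}|G_*\sigma|\le t$, where $\eta\le t\le c$, the minimizer $f_\sigma$ of $F(f)-\int f\,d\sigma$ satisfies $\sup_{\mathcal X}|f_\sigma-\hat f-G_*\sigma|\lesssim t^2$.*

*(c) Every $f\in\mathcal H$ with $\max_i|f(X_i)-f^*(X_i)|\le1$ satisfies*
$$F(g)-F(f)+c\,Q_*(f-g,f-g)\le C\,\Xi .$$

*Proof.* Put $Z_2=\bar G\{Z\cdot(\nu_*-\bar\nu)\}$. Using the resolvent identity twice gives
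$$G_*\xi=Z-Z_2+G_*\{Z_2\cdot(\nu_*-\bar\nu)\},$$
where
$$Z_2(x)=n^{-2}\sum_{i,j}\bar G(x,X_i)(b_i-\bar b_i)\bar G(X_i,X_j)\xi_j .$$
By (5), the diagonal terms sum to $O(\tau^2)$. For the other terms, condition on the covariates. The decoupling theorem of de la Peña and Montgomery-Smith (1995) bounds the tails of an off-diagonal double sum, up to universal constants, by those obtained when the second argument comes from an independent copy. Two applications of Hoeffding's inequality to the decoupled sum give $|Z_2|\lesssim\tau^2\log n$ at $x$ and all $X_i$, with high probability. By Lemma S2, $G_*\xi=Z+O(\eta^2)$ at these points.

Expand $\ell_i'(f^*(X_i)+e)=-\xi_i+b_ie+\varrho_i(e)$, where $|\varrho_i(e)|\lesssim e^2$ for $|e|\le1$. The first-order condition for $f_\sigma$ is
$$f=G_*\Big(f^*\nu_*+\xi+\sigma-\frac1n\sum_i\varrho_i(e_i)\delta_{X_i}\Big),\qquad e_i=f(X_i)-f^*(X_i).$$
By Lemmas S2 and S3 and (6), the induced continuous map on $(e_i)$ preserves a cube $\max_i|e_i|\le Ct$. Brouwer's theorem supplies a fixed point, which corresponds to $f_\sigma$ by strict convexity. The remainder term is $O(t^2)$ throughout $\mathcal X$.

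Taking $\sigma=0$ and $t=\eta$ proves (a), with tameness following from Lemma S2(a). Subtracting the two representations proves (b).

For (c), let $w=f-g$. Taylor expansion at $f^*$ and Lemma S3 give
$$F(g)-F(f)\le\int w\,d\xi+Ch^{2\beta}-2c\,Q_*(w,w).$$
Since $\int w\,d\xi=\bar Q(Z,w)$, Cauchy–Schwarz and the equivalence of the two forms finish the proof. ∎

### S3 Upper Bounds for Convex Losses

The key observation is that a nonnegative loss limits how much the outliers can gain. The resulting energy bound also controls the total mass of the linearization error.

**Lemma S5.** *With high probability, the following holds for every set of outliers. Let $f^\flat\in\mathcal H$ satisfy $|f^\flat|\lesssim1$ at the outliers, and put $E=\varepsilon+F(f^\flat)-F(\hat f)$. There is a tame $v$ such that, for every cutoff $\zeta$ vanishing on $\mathcal X$,*
$$\|\tilde f-\hat f\|_{L^1(\mathcal X)}\lesssim E+\varepsilon\max_{j\in O}|(1-\zeta)v|(x_j)+\big(E\lambda\|\zeta v\|^2\big)^{1/2}. \tag{7}$$

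*Proof.* Let $u=\tilde f-\hat f$ and $\Phi(t)=\min(t^2,|t|)$. The outlier losses are nonnegative at $\tilde f$ and bounded at $f^\flat$. Thus $F(\tilde f)\le F(f^\flat)+C\varepsilon$. Since $\hat f$ minimizes $F$ and is bounded on $\mathcal X$, the condition $T''>0$ gives
$$\lambda\|u\|^2+\frac1n\sum_iW_i\Phi(u(X_i))\lesssim E .$$

Let $\hat\nu=n^{-1}\sum_i\ell_i''(\hat f(X_i))\delta_{X_i}$, which is regular. For bounded $p$ and all real $t$,
$$|\ell_i'(p+t)-\ell_i'(p)-\ell_i''(p)t|\lesssim W_i\Phi(t).$$
Subtracting the first-order conditions therefore yields $u=G_{\hat\nu}(\sigma+\sigma')$. Here $\sigma'$ is supported on $\mathcal X$ and has total variation $O(E)$, while
$$\sigma=-\frac1n\sum_{j\in O}w_jy_jT'(y_j\tilde f(x_j))\,\delta_{x_j} \tag{8}$$
has total variation $O(\varepsilon)$.

The function $v=G_{\hat\nu}(\operatorname{sign}(u)\mathbb I_{\mathcal X}\,dx)$ is tame by Lemma S2. Moreover,
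$$\|u\|_{L^1(\mathcal X)}=Q_{\hat\nu}(u,v)=\int(1-\zeta)v\,d(\sigma+\sigma')+\lambda\langle u,\zeta v\rangle .$$
Cauchy–Schwarz gives (7). ∎

**Proof of Theorem 2.1.** Take $f^\flat=\hat f$ and $\zeta=0$ in Lemma S5. ∎

**Proof of Theorem 3.2.** The conditional risk has derivative $T'(0)\Delta$ at zero, and its second derivative has order one on $[-L,L]$. Hence $f^*$ and $\Delta$ have the same sign, and $|f^*|\asymp|\Delta|$.

A wrong decision at $x$ requires either $|f^*|\le2|\hat f-f^*|$ or $|f^*|\le2|\tilde f-\hat f|$. The second case contributes $O(\|\tilde f-\hat f\|_{L^1(\mathcal X)})$ to the regret.

For the first case, put $r=h^\beta+\tau$. Split according to whether $|\Delta|\le r$ or $|\Delta|\asymp2^jr$, as in Audibert and Tsybakov (2007). By Lemmas S3 and S4(a), (6) and A4, the expected contribution is at most
$$C\sum_{j\ge0}(2^jr)^{1+\gamma}e^{-c4^j}+Cn^{-\gamma-4}\lesssim r^{1+\gamma}.$$
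Theorem 2.1 completes the proof. The same decomposition reduces the next two proofs to $L^1$ bounds. ∎

**Proof of the upper bound in Theorem 3.3.** Take $f^\flat=g$. Lemma S4(c) gives $E\lesssim\varepsilon+\Xi$.

For $h\le D\le1/4$, take a cutoff $\zeta$ at scale $D$, equal to zero on $\mathcal X_D$ and one outside $\mathcal X_{2D}$. For tame $v$, the function $\mathcal L(\zeta v)$ is supported on a shell of volume $O(D)$. By E1,
$$\lambda\|\zeta v\|^2=\lambda\int\zeta v\,\mathcal L(\zeta v)\lesssim\lambda D^{1-2s}(D/h)^{2s-2}=h^2/D .$$
Thus (7) is at most a constant times
$$\varepsilon+\Xi+\sqrt{h\Xi}+\varepsilon(D/h)^{s-1}+h\sqrt{\varepsilon/D}.$$
By (6), the terms containing $\Xi$ have expectation $O(h^\beta+\tau)$.

At $D=(\lambda/\varepsilon)^{1/(2s-1)}$, the last two terms both equal $h^\theta\varepsilon^{1-\theta}$. If this value is below $h$, take $D=h$; both terms are then $O(\varepsilon)$. If it exceeds $1/4$, take $D=1/4$. The first term is then at most $h^\theta\varepsilon^{1-\theta}$, and the second is $O(h^{s+1})$. ∎

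**Proof of Theorem 4.1.** We may assume that $\varepsilon$ is below a small constant. For small $c_0$, regularity ensures that every clean record is kept. No outlier with $d\ge1/8$ is kept, since its ball of radius $1/16$ contains at most $\varepsilon n$ records.

For each $t=2^jh$ with $j\ge1$, choose a maximal $t/4$-separated set among the kept outliers with $t\le d<2t$. For each selected $y$, the ball $B(y,t/2)$ contains only outliers, and it contains at least $c_0n(t/2)^m$ of them. By bounded overlap, there are $O(\varepsilon/t^m)$ selected points at this scale.

Let $\psi_y$ be a cutoff at scale $t$, equal to one on $B(y,t/4)$ and supported in $B(y,t/2)$. Put $\zeta=1-\prod_y(1-\psi_y)$, with the product over all scales. Only boundedly many supports meet at any point, and their scales are comparable. For every tame $v$, E1 gives
$$\lambda\|\zeta v\|^2\lesssim\sum_t\frac{\varepsilon}{t^m}\,\lambda t^{m-2s}(t/h)^{2s-2}=\varepsilon\sum_t(h/t)^2\lesssim\varepsilon .$$
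Also, $(1-\zeta)v=O(1)$ at every kept outlier.

Take $f^\flat=(1-\zeta)\hat f$. Because $\hat f$ is orthogonal to $\mathcal H_0$, we have $F(f^\flat)-F(\hat f)=\lambda\|\zeta\hat f\|^2/2\lesssim\varepsilon$. Lemma S5, applied to the kept outliers, gives an $L^1$ bound of order $\varepsilon$. ∎

### S4 Lower Bounds

All examples have $X$ uniform on $\mathcal X$, $\pi=1/2$, $r_0=0$ and a binary reward, with
$$P(R=1\mid X,A)=\frac{1+A\,\Theta(f(X))}2,\qquad\Theta(p)=\frac{T'(-p)-T'(p)}{T'(-p)+T'(p)}.$$
Then $f^*=f$, $\Delta=\Theta(f)$ and $\mathbb E[W\mid X]=1$.

**Proof of Theorem 3.1.** Let $\psi(x)=(1-|x|^2)_+^\beta$. For small $r$, choose $N\asymp r^{\beta\gamma-m}$ disjoint balls $B(z_j,r)\subset\mathcal X$. Consider the targets $\sum_j\pm r^\beta\psi((x-z_j)/r)$. Their Hölder norms are bounded. Since $\beta\gamma\le1$, they also satisfy
$$P(0<|f^*|\le t)\lesssim r^{\beta\gamma}\min\{1,(t/r^\beta)^{1/\beta}\}\le t^\gamma .$$
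Targets that differ in one sign have sample Kullback–Leibler divergence $O(nr^{2\beta+m})$. For any rule, their two regrets on that ball sum to at least $cr^{\beta+m}$. Assouad's lemma with $r=ch_*$ gives the first term.

For the second term, take $r^{\beta(1+\gamma)}=c\varepsilon$. Let $P_+$ and $P_-$ have all signs positive and all signs negative. For small $c$, their total variation distance is at most $\varepsilon/4$. There are then internal outlier laws $P'_\pm$ for which the two mixtures $(1-\varepsilon/4)P_\pm+(\varepsilon/4)P'_\pm$ coincide.

Put each index in $O$ independently with probability $\varepsilon/4$, but make no replacements if $|O|>\varepsilon n$. That event has probability at most $1/4$. The two observed sample laws are therefore within total variation $1/2$. The two regrets of any rule sum to at least $c'\varepsilon$, which proves the claim. ∎

**Proof of the lower bound in Theorem 3.3.** Theorem 3.1 supplies the term $\varepsilon$. The first two steps use no outliers.

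*Step 1: bias.* Choose $\asymp h^{-m}$ points $z_j\in\mathcal X$ that are $h$-separated. Let $\psi$ be a cutoff supported in the unit ball and equal to one on the ball of radius $1/2$. For a small constant $\kappa$, take
$$f^*=t\Big\{1-2\sum_j\psi\Big(\frac{x-z_j}{\kappa h}\Big)\Big\},\qquad t=c(\kappa h)^\beta .$$
Lemmas S2 and S3 give $G_*(f^*\nu_*)\ge t(1-Ch^\beta-C\kappa^m)\ge3t/4$ on $\mathcal X$. Suppose $\tau\le c_1h^\beta$ with $c_1$ small. By Lemma S4(a) and (6), $P(\hat f(x)>0)\ge1/2$ at every $x\in\mathcal X$. Since $f^*=-t$ on a set whose measure is bounded below, the expected regret is at least $ch^\beta$.

*Step 2: variance.* Suppose $\tau\ge c_1h^\beta$. Let $B(x,Kh)\subset\mathcal X$, and let $\chi$ be a cutoff at scale $Kh$, supported in that ball, with $\chi(x)=1$. Then
$$1=\lambda\int\bar G(x,y)\mathcal L\chi(y)\,dy+\int\bar G(x,\cdot)\chi\,d\bar\nu .$$
The first term is $O(K^{-2s})$ by (5). For a large fixed $K$, Cauchy–Schwarz gives $\int\bar G(x,\cdot)^2d\bar\nu\gtrsim h^{-m}$.

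Thus $Z(x)$ has conditional variance of order $\tau^2$, and its summands are $O(\tau^2)$. The Berry–Esseen theorem gives $P(Z(x)<-c\tau)\ge c$. Take $f^*\equiv c_2\tau$ with $c_2$ small. By Lemma S4(a), the decision at each such $x$ is wrong with probability bounded below. The expected regret is at least $c\tau$.

Steps 1 and 2 together give the lower bound $c(h^\beta+\tau)$.

*Step 3: placing the outliers.* It remains to treat the case
$$h^\theta\varepsilon^{1-\theta}\ge M(h^\beta+\tau+\varepsilon) \tag{9}$$
for a large constant $M$. This forces $s\ge2$. Put
$$D=(\lambda/\varepsilon)^{1/(2s-1)},\qquad a=\varepsilon D^{s-1}h^{-s}=\sqrt{\varepsilon/D}=(\varepsilon/h)^{1-\theta}.$$
We must prove a lower bound of order $ha$. Condition (9) has the following consequences.

- Since $(h/\varepsilon)^\theta\ge M$, we have $D\ge2h$ and $a\le1/M$.
- Since $ha\ge h^s$, we have $\varepsilon\ge h^{2s-1}$. Hence $D\le h^{1/(2s-1)}$ is small.
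- Since $ha\le\sqrt{h\varepsilon}$, we have $\varepsilon\ge M^2(h^\beta+\tau)^2/h$. In particular, $\varepsilon n\ge h^{-m-1}$.
- We have $\eta\lesssim a/M$. Indeed, $h\eta\lesssim h^\beta+\tau$, as one sees by treating $h\le(\log n)^{-1/2}$ and its complement separately.

Choose a maximal $D$-separated set $z_1,\dots,z_N$ on $\{d=D\}$, so that $N\asymp D^{1-m}$. At each $z_j$, place $\lfloor\varepsilon n/N\rfloor$ outliers with $w=2$ and $y=1$. Take $f^*\equiv(-1)^sc_3a$, where $c_3\in(0,1]$ will be chosen last. The constants below do not depend on $c_3$ or $M$.

By (6), with probability at least $1/2$ we have $\Xi\le\varepsilon$ together with the conclusions of Lemma S4. Work on this event.

The measure $\sigma$ in (8) is positive, and $\sigma(\{z_j\})\lesssim\varepsilon/N$. Put $v=G_*\sigma$. The first-order condition shows that $\tilde f=f_\sigma$. Lemmas S2(b) and S4(b) therefore give
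$$|v|\lesssim a,\qquad\tilde f=\hat f+v+O(a^2)\qquad\text{on }\mathcal X. \tag{10}$$

*Step 4: the mass of $\sigma$.* Let $\zeta$ be a cutoff at scale $h$, equal to zero on $\mathcal X_h$ and one outside $\mathcal X_{2h}$. Inequality (3) and interpolation of derivatives on balls of radius $5h$ give $\lambda\|\zeta w\|^2\lesssim Q_*(w,w)$ for all $w\in\mathcal H$. Apply (2) to $\zeta w$ at scale $D$ and sum over $j$. This yields
$$\frac1N\sum_jw(z_j)^2\lesssim D^{2s-1}\|\zeta w\|^2\lesssim Q_*(w,w)/\varepsilon. \tag{11}$$

Since $F(\tilde f)\le F(g)+C\varepsilon$, Lemma S4(c) and (10) give $Q_*(\tilde f-g,\tilde f-g)\lesssim\varepsilon$. By (11), $\tilde f(z_j)\le C$ for at least half of the indices $j$. As $T'(C)<0$, the total mass of $\sigma$ is at least $c\varepsilon$.

Applying (11) to $v$ also gives $Q_*(v,v)=\int v\,d\sigma\lesssim\{\varepsilon Q_*(v,v)\}^{1/2}$. Hence $\lambda\|v\|^2\lesssim\varepsilon$.

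*Step 5: the boundary layer.* Let $\vartheta$ be the signed distance to $\partial\mathcal X$, positive outside. It is smooth on $\{|\vartheta|<2d_0\}$ for some $d_0>0$. Define
$$q=\vartheta^{s-1}\chi_1(\vartheta/(Kh))\,\chi_2(\vartheta).$$
The cutoff $\chi_1$ is zero below $-2$ and one above $-1$. The cutoff $\chi_2$ is one below $d_0/2$ and zero above $d_0$. Step 4 gives
$$Q_*(v,q)=\int q\,d\sigma\gtrsim\varepsilon D^{s-1}=h^sa .$$
We have $|\mathcal Lq|\lesssim(Kh)^{-s-1}$ on $\{-2Kh\le\vartheta\le-Kh\}$, and $|\mathcal Lq|\lesssim1$ elsewhere. Consequently,
$$\lambda|\langle v,q\rangle|\lesssim K^{-s}h^sa+\lambda\|v\|\lesssim h^sa\,(K^{-s}+\sqrt D).$$
Fix $K$ large and then $h_1$ small. It follows that $\int vq\,d\nu_*\gtrsim h^sa$.

On $\mathcal X$, the function $q$ has sign $(-1)^{s-1}$ and size $O(h^{s-1})$, and its support has $\nu_*$-mass $O(h)$. The strip $\{-\kappa h<\vartheta\le0\}$ has mass $O(\kappa h)$, and $|v|\lesssim a$. Thus, for a small fixed $\kappa$, the set
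$$\{\vartheta\le-\kappa h,\ (-1)^{s-1}v\ge ca\}$$
has $\nu_*$-mass at least $ch$. By regularity, it contains at least $c'h^{1-m}$ points that are $h$-separated.

At each such point $z$, apply (4) with $r=\kappa h/3$. The rescaled function $v(z+h\,\cdot)/a$ then has bounded $H^s$ norm on a fixed ball, and is uniformly Hölder continuous there. Hence $(-1)^{s-1}v\ge ca/2$ on a subset of $\mathcal X$ of Lebesgue measure at least $c''h$.

By Lemma S4(a), Fubini's theorem and Markov's inequality, the set where $|\hat f-f^*|>C\eta$ has measure at most $n^{-2}$ with probability tending to one. Choose $c_3$ small and $M$ large. By (10), $\tilde f$ has the wrong sign on a set of measure at least $c''h/2$. Since $|\Delta|\asymp c_3a$, the expected regret is at least a constant times $ha$. ∎

**Proof of Corollary 3.4.** If $s=1$, then $\theta=0$ and $\beta<1$, and the claim is immediate. Otherwise, $\tau$ decreases in $h$ and $h^\theta\varepsilon^{1-\theta}$ increases. For $\varepsilon>0$ they meet at some $h_0$, where their common value is the third term of the corollary. This proves the lower bound, and the admissible choice $h=\min(h_0,h_*)$ attains it. For $\varepsilon=0$, take $h=h_*$.

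The third term is a weighted geometric mean of $\varepsilon$ and $n^{-1/(m+2)}$, with positive weights. The remaining claims follow because $\beta/(2\beta+m)\le1/(m+2)$ exactly when $\beta\le1$. ∎

### S5 Proof of Theorem 3.5

Put $h=h_*$. By symmetry of $T_{\rm b}$, the excess surrogate risk is
$$\mathcal E(f)=\mathbb E\big[|\Delta|\,T_{\rm b}(f\operatorname{sign}\Delta)\big],$$
which is at least half the regret.

Let $f_0=h^{-\beta}g$. Where $|f^*|\ge Ch^\beta$, the tail condition gives $T_{\rm b}(f_0\operatorname{sign}\Delta)\lesssim h^\beta/|f^*|$. Elsewhere, $|\Delta|\lesssim h^\beta$. Thus $\mathcal E(f_0)\lesssim h^\beta$. Also, $\|f_0\|\le K:=Ch^{-s}$ and $\lambda K^2\asymp h^\beta$.

Let $S_j$ be the largest absolute difference between the uncontaminated empirical risk and the population risk over $\|f\|\le2^jK$. The unit ball of $\mathcal H$ has supremum-norm entropy $O(t^{-m/s})$ on $\mathcal X$ at radius $t$ (Birman and Solomyak, 1967). The loss is bounded and Lipschitz, and $m/s<2$. Dudley's bound and the bounded differences inequality therefore give
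$$\mathbb ES_j^2\lesssim(2^jK)^{m/s}/n\lesssim2^{jm/s}h^{2\beta}.$$

Contamination changes every empirical risk by at most $L\varepsilon$. Comparing $\tilde f_{\rm b}$ with $f_0$ yields
$$\mathcal E(\tilde f_{\rm b})\le Ch^\beta+2L\varepsilon+2S_0+\sum_{j\ge1}(S_j-c4^jh^\beta)_+ .$$
Since $(S-t)_+\le S^2/(4t)$, the expectation of the sum is at most $Ch^\beta\sum_j2^{j(m/s-2)}\lesssim h^\beta$. ∎

## References

Agmon, S., Douglis, A., and Nirenberg, L. (1959). Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. *Comm. Pure Appl. Math.* 12.

Audibert, J.-Y., and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.

Birman, M. S., and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

Cannings, T. I., Fan, Y., and Samworth, R. J. (2020). Classification with imperfect training labels. *Biometrika* 107.

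Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Christmann, A., and Steinwart, I. (2004). On robustness properties of convex risk minimization methods for pattern recognition. *J. Mach. Learn. Res.* 5.

Dall'Acqua, A., and Sweers, G. (2004). Estimates for Green function and Poisson kernels of higher-order Dirichlet boundary value problems. *J. Differential Equations* 205.

de la Peña, V. H., and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23.

Hable, R., and Christmann, A. (2011). On qualitative robustness of support vector machines. *J. Multivariate Anal.* 102.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J., and Stahel, W. A. (1986). *Robust Statistics*. Wiley.

Hangelbroek, T., Narcowich, F. J., and Ward, J. D. (2010). Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.

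Hou, Y., and Li, Y. (2026). Kernel ridge regression over Hölder classes: Function and derivative losses. arXiv:2607.26065.

Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

Lai, J., Li, Z., Huang, D., and Lin, Q. (2024). The optimality of kernel classifiers in Sobolev space. arXiv:2402.01148.

Long, P. M., and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Mach. Learn.* 78.

Moradi, P., Akbarinodehi, H., and Maddah-Ali, M. A. (2025). Adversarial robustness of nonparametric regression. arXiv preprint.

Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.* 12.

Sjöstrand, J. (1995). Wiener type algebras of pseudodifferential operators. *Séminaire Équations aux Dérivées Partielles*, École Polytechnique.

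Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

Wu, Y., and Liu, Y. (2007). Robust truncated hinge loss support vector machines. *J. Amer. Statist. Assoc.* 102.

Zhao, P., and Wan, Z. (2024). Robust nonparametric regression under poisoning attack. *AAAI*.

Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *J. Amer. Statist. Assoc.* 107.

Zhou, X., Mayer-Hamblett, N., Khan, U., and Kosorok, M. R. (2017). Residual weighted learning for estimating individualized treatment rules. *J. Amer. Statist. Assoc.* 112.
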